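\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mf}{\mathfrak}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\PF}{PF}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bfseries\sffamily Skew-Orthogonal Polynomials Beyond Beta Equal to Four: Selection Rules and the Sparsity of the Gram $L$-Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $\beta=L^2$ is even, the partition function and the correlation functions of an $M$-point $\beta$-ensemble are hyperpfaffians of Gram $L$-vectors. Their coefficients are integrals of Wronskians of a freely chosen family of monic polynomials. For $L=2$, skew-orthogonal polynomials make the Gram vector diagonal for every weight. We study what remains of this for even $L\ge4$ and positive weights on the real line with infinite support and finite moments. For $M\geq 2$ the Gram vector is diagonal in no basis, and for large $M$ every monic family leaves at least $cM^{L-1}$ of its ${LM\choose L}$ coefficients non-zero. We then classify the weights admitting two natural selection rules on the degrees, each up to an error $o(M)$. The rule which generalizes skew-orthogonality can be met if and only if the weight is semi-classical. The stronger rule that some signed sum of the degrees vanish, a real analogue of the rule obeyed by the monomials on the circle, can be met if and only if the Stieltjes series of the weight is quadratic over $\C(z)$. For these finite-gap weights we construct a family attaining the optimal order $M^{L-1}$. For all other semi-classical weights, including the Hermite and Laguerre weights, every family obeying the first rule with bounded error leaves a positive proportion of the coefficients non-zero.
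\end{abstract}

{\bf MSC2020:} 15B52, 60B20, 42C05, 33C47, 15A75

\section{Introduction}

The $\beta$-ensemble with weight $\mu$ is the law of $M$ points on the line proportional to
\begin{equation}\label{eq:ens}
\prod_{j<k}|x_k-x_j|^{\beta}\,d\mu(x_1)\cdots d\mu(x_M).
\end{equation}
When $\beta=4$ it is solved in two steps \cite{Mehta}. One first writes the partition function as the Pfaffian of an antisymmetric Gram matrix, formed from any family of monic polynomials. One then chooses the skew-orthogonal family, which makes this matrix block diagonal. Both steps work for every weight.

The first step extends to $\beta=L^2$ with $L$ even. The matrix becomes a Gram $L$-vector and the Pfaffian becomes a hyperpfaffian \cite{LT,S12}. Sinclair and Wells \cite{SW} proved that the correlation functions are hyperpfaffians as well, and raised the problem of the second step. They ask for polynomials, ``sympathetic'' with the weight, which generalize the skew-orthogonal polynomials and make the Gram vector sparse. Their model is the circular ensemble, where a coefficient formed from monomials vanishes unless the degrees have a prescribed sum. This conservation law also underlies the later work \cite{S26a,S26b}. They doubt that a diagonal Gram vector can always be reached, and for the Gaussian weight they take the Hermite polynomials as a starting point.

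Here we show that for even $L\ge4$ the second step depends on the algebraic nature of the weight. Consider a coefficient formed from polynomials of degrees $t_1<\dots<t_L$. Skew-orthogonality generalizes to the rule that it vanish when $t_L$ exceeds $t_1+\dots+t_{L-1}$ by more than a given width. The conservation law generalizes to the rule that it vanish unless one of the sums $\pm t_1\pm\dots\pm t_L$ is within that width of zero. For $L=2$ the two rules coincide, and every weight admits them with width $1$. For $L\geq4$, positive weights on $\R$ with infinite support and finite moments fall into three classes, according to the Stieltjes series $F$ of the weight.
\begin{itemize}
\item If $F$ is quadratic over $\C(z)$, one family obeys both rules with bounded width. It leaves $O(M^{L-1})$ non-zero coefficients, and no monic family for any weight achieves a smaller order.
\item If $F$ is not quadratic but solves a first order linear differential equation with polynomial coefficients, the first rule can be met with bounded width. However, every family which does so leaves a positive proportion of the coefficients non-zero, and the second rule needs width of order $M$. The Gaussian weight is in this class.
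\item For all other weights, neither rule can be met with width $o(M)$.
\end{itemize}
We also prove that the Gram vector is never diagonal when $M\ge2$, and we bound its sparsity in arbitrary bases. One limitation should be stated at once. The lower bound of order $M^L$ concerns families obeying the first rule. For unrestricted monic families we prove only the bound of order $M^{L-1}$.

The first two classes are familiar in the theory of orthogonal polynomials. Together they form the semi-classical weights, whose differential systems go back to Laguerre and Shohat \cite{Shohat,Magnus}. The first class consists of the positive forms of second degree \cite{Maroni,BM}, and our construction for it uses Akhiezer's splitting of an orthogonal polynomial into the two branches of a function on a hyperelliptic curve \cite{Akh}. For $\beta=1,4$, expressions for skew-orthogonal polynomials in terms of orthogonal ones appear in \cite{AFNM} for classical weights, and recently in \cite{BD} for a quartic Freud weight. We know of no earlier lower bounds or classification for $L\geq4$.

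Section~\ref{sec:beta} defines the Gram vector, the classes of weights and the selection rules. Section~\ref{sec:alg} collects the identities for Wronskians and orthogonal polynomials that we need. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{$\beta$-Ensembles}\label{sec:beta}

\subsection{The Gram $L$-Vector}

Throughout, $L$ is even, $\beta=L^2$, $N=LM$ and $d=L(N-L)$. A {\em weight} is a positive measure $\mu$ on $\R$ with infinite support and, unless we say otherwise, finite moments of all orders. We write $\mu(f)=\int f\,d\mu$. Polynomials have complex coefficients, and $\bar f$ is obtained by conjugating them. Thus $\mu(f\bar f)>0$ for $f\ne0$.

Let $\mathcal P$ be the space of polynomials of degree less than $N$, and let $\Wr(f_1,\dots,f_k)=\det[f_j^{(i-1)}]_{i,j=1}^k$. The formula
\[
\gamma(f_1,\dots,f_L)=\frac{\mu\big(\Wr(f_1,\dots,f_L)\big)}{0!\,1!\cdots(L-1)!}
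\]
defines an alternating $L$-form on $\mathcal P$. The Wronskians here have degree at most $d$. Given a basis $\mathbf p=(p_0,\dots,p_{N-1})$ of $\mathcal P$ and $\mf t=(t_1<\dots<t_L)$, put $\gamma_{\mf t}=\gamma(p_{t_1},\dots,p_{t_L})$. The {\em Gram $L$-vector} in this basis is $\sum_{\mf t}\gamma_{\mf t}\mathbf e_{\mf t}\in\Lambda^L\C^N$, and we set
\[
S(\mathbf p)=\#\{\mf t:\gamma_{\mf t}\neq0\}\le {N\choose L}.
\]
The vector is {\em diagonal} if the $\mf t$ with $\gamma_{\mf t}\ne0$ lie among the blocks of a partition of $\{0,\dots,N-1\}$ into $M$ sets of size $L$. The basis is a {\em complete family} if $p_n$ is monic of degree $n$ for every $n$.

The hyperpfaffian of $\omega\in\Lambda^L\C^N$ is defined by $\omega^{\wedge M}/M!=\PF(\omega)\,\mathbf e_0\wedge\dots\wedge\mathbf e_{N-1}$. For a complete family, the hyperpfaffian of the Gram vector is the partition function $Z$, that is, $1/M!$ times the total mass of \eqref{eq:ens}. By \cite{SW}, the $m$th correlation function with respect to $\mu^m$ is
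\[
R_m(\mathbf y)=\frac1Z\prod_{j<k}(y_k-y_j)^\beta\cdot\PF\gamma_{\mathbf y},
\]
where $\gamma_{\mathbf y}$ is the Gram vector of $M-m$ points for the weight $\prod_j(x-y_j)^\beta d\mu(x)$.

\subsection{Semi-Classical and Quadratic Weights}

We work in the field $\C((1/z))$ of formal Laurent series. A series is $O(z^k)$ if it contains no power of $z$ above the $k$th, and $\{\Phi\}$ denotes the part of $\Phi$ with negative exponents. The {\em Stieltjes series} of $\mu$ is $F=\sum_{k\ge0}\mu(x^k)z^{-k-1}$. For a polynomial $f$ we have $\{fF\}=\sum_{k\geq0}\mu(x^kf)z^{-k-1}$. Positivity therefore gives
\begin{equation}\label{eq:pos}
f\neq0\quad\Longrightarrow\quad\{fF\}\text{ is not }O(z^{-\deg f-2}).
\end{equation}
In particular $F$ is not rational.

The weight is {\em semi-classical} if there are polynomials $\sigma\neq0$, $\tau$ and $\rho$ with
\begin{equation}\label{eq:pearson}
\sigma F'=\tau F+\rho .
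\end{equation}
We take $\sigma$ monic. The coefficient of $z^{-1}$ in $h\cdot(aF-(bF)')$ is $\mu(ah+bh')$. Hence \eqref{eq:pearson} holds for some $\rho$ if and only if
\begin{equation}\label{eq:pearson2}
\mu\big(\sigma h'+(\tau+\sigma')h\big)=0\qquad\text{for all polynomials }h.
\end{equation}
For a density $u$ with an exponential moment, this says that $\sigma u'=\tau u$ in the sense of distributions. The Hermite, Laguerre and Jacobi weights are semi-classical, while $e^{-\cosh x}$ is not.

The weight is {\em quadratic} if $1,F,F^2$ are linearly dependent over $\C(z)$. Then $F'\in\C(z)+\C(z)F$, so quadratic weights are semi-classical. Examples are the weights $r(x)(1-x^2)^{-1/2}$ on $[-1,1]$ with $r$ rational and positive, and all weights whose recurrence coefficients are eventually periodic.

\subsection{Selection Rules}

Let $C\geq0$ be an integer. We call a complete family {\em skew-orthogonal of width $C$} if
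\begin{equation}\label{eq:so}
\gamma_{\mf t}=0\quad\text{whenever}\quad t_L>t_1+\dots+t_{L-1}+C.
\end{equation}
Expanding in the family, we see that this is equivalent to
\begin{equation}\label{eq:so2}
\gamma(f_1,\dots,f_{L-1},p_n)=0\quad\text{whenever}\quad \deg f_1+\dots+\deg f_{L-1}<n-C .
\end{equation}
Thus $p_n$ is required to be orthogonal to everything of sufficiently low total degree. Orthogonal polynomials are characterized by the same property, with $C=0$ and with products in place of Wronskians.

Borrowing a word from \cite{SW}, we call the family {\em sympathetic of width $C$} if
\begin{equation}\label{eq:sy}
\gamma_{\mf t}=0\quad\text{whenever}\quad|\pm t_1\pm\dots\pm t_L|>C\ \text{ for every choice of signs.}
\end{equation}
Such a family is skew-orthogonal of width $C$, and has $S(\mathbf p)\le 2^{L-1}(2C+1)N^{L-1}$. When $L=2$ both rules say that the Gram matrix has bandwidth $C$.

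\section{Wronskians and Orthogonal Polynomials}\label{sec:alg}

\subsection{Products from Wronskians}

Let $\Delta(\xi_1,\dots,\xi_k)=\prod_{i<j}(\xi_j-\xi_i)$. Expanding the determinant gives
\begin{equation}\label{eq:symbol}
\Wr(f_1,\dots,f_L)(x)=\Delta(\partial_1,\dots,\partial_L)\,f_1(x_1)\cdots f_L(x_L)\Big|_{x_1=\dots=x_L=x}.
\end{equation}
Apply this operator to $\Delta(x_1,\dots,x_L)h_1(x_1)\cdots h_L(x_L)$. A term survives on the diagonal only if all derivatives fall on $\Delta$. Hence
\begin{equation}\label{eq:prod}
\sum_{w\in S_L}\sgn(w)\Wr\big(x^{w(1)-1}h_1,\dots,x^{w(L)-1}h_L\big)=1!\,2!\cdots L!\cdot h_1\cdots h_L .
\end{equation}

Suppose $j+k=L$. For $H=\sum_{\mathbf m}H_{\mathbf m}x_1^{m_1}\cdots x_j^{m_j}$ we write
\[
\Wr(H;g_1,\dots,g_k)=\sum_{\mathbf m}H_{\mathbf m}\Wr(x^{m_1},\dots,x^{m_j},g_1,\dots,g_k).
\]
The next lemma has no counterpart for $L=2$.

\begin{lemma}\label{lem:extract}
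Let $a,b$ be polynomials of degree at most $D$.
\begin{enumerate}
\item If $j\ge2$ and $k\geq1$, there is an $H$ of total degree less than $D+L^2$, and of degree less than $D/j+L^2$ in each variable, such that $\Wr(H;g_1,\dots,g_k)=a\Wr(g_1,\dots,g_k)$ for all $g_1,\dots,g_k$.
\item If $j=L-1\geq3$, there is an $H$ of total degree less than $D+L^2$ such that $\Wr(H;g)=ag+bg'$ for all $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The part of $\Delta(\xi_1,\dots,\xi_L)$ of highest degree in $\xi_1,\dots,\xi_j$ is $\pm T\cdot\Delta(\xi_{j+1},\dots,\xi_L)$, where
\[
T=\Delta(\xi_1,\dots,\xi_j)(\xi_1\cdots\xi_j)^k
\]
has degree $e\le{L\choose2}$. Since $j\geq2$, there is a point $\eta\in\C^j$ with $\eta_1+\dots+\eta_j=0$ and $T(\eta)\neq0$. The polynomial $(\eta\cdot\mathbf x)^e$ vanishes to order $e$ on the diagonal, and $T(\partial)(\eta\cdot\mathbf x)^e=e!\,T(\eta)$. Form $U(x_1,\dots,x_j)$ from $a$ by replacing each $x^m$ with a monomial of degree $m$ whose exponents are at most $\lceil m/j\rceil$. By \eqref{eq:symbol}, a constant multiple of $(\eta\cdot\mathbf x)^eU$ has the properties in part 1.

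For part 2 we have $k=1$. The coefficient of $\xi_L$ in $\Delta(\xi_1,\dots,\xi_L)$ is
\[
\pm\Delta(\xi_1,\dots,\xi_j)\,\xi_1\cdots\xi_j\,(\xi_1^{-1}+\dots+\xi_j^{-1}),
\]
of degree $e-1$. Since $j\geq3$, it is non-zero at some $\eta$ with $\eta_1+\dots+\eta_j=0$. Form $U$ from $b$ as before. A constant multiple of $(\eta\cdot\mathbf x)^{e-1}U$ gives $bg'+\tilde ag$, where $\tilde a$ does not depend on $g$ and has degree at most $D$. Now add the polynomial given by part 1 for $a-\tilde a$.
\end{proof}

\subsection{The Differential System}

Let $\pi_n$ be the monic orthogonal polynomials for $\mu$, and put
\[
Q_n=\{\pi_nF\}=\pi_nF-\hat\pi_n=\mu(\pi_n^2)z^{-n-1}+O(z^{-n-2}),
\]
where $\hat\pi_n$ is a polynomial. For $n\ge1$ define the columns
\[
\mathbf P_n=\begin{pmatrix}\pi_n\\ \pi_{n-1}\end{pmatrix},\qquad
\hat{\mathbf P}_n=\begin{pmatrix}\hat\pi_n\\ \hat\pi_{n-1}\end{pmatrix},\qquad
\mathbf Q_n=F\mathbf P_n-\hat{\mathbf P}_n .
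\]
Then $\mathbf P_n=O(z^n)$ and $\mathbf Q_n=O(z^{-n})$. The determinant $\det(\mathbf P_n,\mathbf Q_n)=-\det(\mathbf P_n,\hat{\mathbf P}_n)$ is a polynomial of the form $\mu(\pi_{n-1}^2)+O(z^{-1})$, so it is a non-zero constant. The following fact is classical \cite{Magnus}.

\begin{lemma}\label{lem:ode}
If \eqref{eq:pearson} holds, there are $2\times2$ polynomial matrices $A_n$, of degree at most $c_0=\max(\deg\sigma,\deg\tau)$, such that
\[
\sigma\mathbf P_n'=A_n\mathbf P_n,\qquad \sigma\mathbf Q_n'=(A_n+\tau)\mathbf Q_n .
\]
\end{lemma}

\begin{proof}
Define $A_n=(\sigma\mathbf P_n',\ \sigma\mathbf Q_n'-\tau\mathbf Q_n)(\mathbf P_n,\mathbf Q_n)^{-1}$. The orders of $\mathbf P_n$ and $\mathbf Q_n$ show that $A_n=O(z^{c_0})$. In both matrices, subtract $F$ times the first column from the second. By \eqref{eq:pearson} this gives
\[
A_n=\big(\sigma\mathbf P_n',\ \rho\mathbf P_n-\sigma\hat{\mathbf P}_n'+\tau\hat{\mathbf P}_n\big)\big(\mathbf P_n,-\hat{\mathbf P}_n\big)^{-1},
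\]
which is a polynomial matrix.
\end{proof}

\section{Results}\label{sec:results}

From now on $L\geq4$ is even. In the main theorem, a different complete family may be used for each $M$.

\begin{thm}\label{thm:main}
Let $\mu$ be a weight on $\R$.
\begin{enumerate}
\item Skew-orthogonal families of width $o(M)$ exist for all large $M$ if and only if $\mu$ is semi-classical. In that case a single sequence $p_0,p_1,\dots$ is skew-orthogonal of a fixed width for every $M$.
\item Sympathetic families of width $o(M)$ exist for all large $M$ if and only if $\mu$ is quadratic. In that case a single sequence is sympathetic of a fixed width $C$ for every $M$, so that $S(\mathbf p)=O(M^{L-1})$. For the same sequence, the coefficients of every $\gamma_{\mathbf y}$ with $\mathbf y\in\R^m$ obey \eqref{eq:sy} with width $C+m\beta$.
\item Suppose $\mu$ is semi-classical but not quadratic. There is a constant $c=c(L,\mu)>0$ such that, whenever $C+1\le cM$, no family is sympathetic of width $C$, and every skew-orthogonal family of width $C$ satisfies
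\[
S(\mathbf p)\ge c\Big(\frac{M}{C+1}\Big)^L .
\]
\end{enumerate}
\end{thm}

The families in parts 1 and 2 are explicit. Apart from finitely many initial terms, they are the orthogonal polynomials $\pi_n$ multiplied by one fixed polynomial.

\begin{cor}\label{cor:classical}
The Jacobi weight $(1-x)^a(1+x)^b$ admits sympathetic families of width $o(M)$ if and only if $a,b\in\Z+\frac12$. The Hermite and Laguerre weights do not admit them. For the weight $e^{-x^2/2}$ the monic Hermite polynomials are skew-orthogonal of bounded width, and for large $M$ a positive proportion of their Gram coefficients are non-zero.
\end{cor}

\subsection{Lower Bounds for Every Weight}

The following bounds assume no selection rule, and they do not depend on the weight.

\begin{thm}\label{thm:lower}
Let $\mu$ be a positive measure on $\R$ with infinite support and finite moments up to order $d$.
\begin{enumerate}
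\item If $M\ge2$, the Gram vector is not diagonal in any basis of $\mathcal P$.
\item If $M\ge L$, every basis of $\mathcal P$ satisfies
\[
S(\mathbf p)\geq{L\choose L/2}^{-1}\left[{N\choose L/2}-L^2{N\choose L/2-1}\right].
\]
\item Every complete family satisfies
\[
S(\mathbf p)\ge\frac{\lfloor N/6\rfloor}{L(L-1)}{\lfloor M/8\rfloor\choose L-2}.
\]
\end{enumerate}
\end{thm}

The bounds in parts 2 and 3 have orders $M^{L/2}$ and $M^{L-1}$. The sympathetic families of Theorem~\ref{thm:main} therefore have the smallest possible order among complete families, over all weights. Part 3 does not extend to arbitrary bases.

\begin{prop}\label{prop:basis}
For each large $M$ there are a positive density on $\R$, depending on $M$ and with finite moments up to order $d$, and a basis of $\mathcal P$ for which $S(\mathbf p)=O(M^{L/2+L/(L+2)})$. The implied constant depends only on $L$.
\end{prop}

\subsection{Circular $\beta$-Ensembles}

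For a density $w$ on the unit circle, the Gram form is a constant multiple of $\int\Wr(f_1,\dots,f_L)z^{-d/2}w(z)\,|dz|$; see \cite{SW}. Put $z=(x-i)/(x+i)$ and $\tilde f(x)=(x+i)^{N-1}f(z)$. The map $f\mapsto\tilde f$ is an automorphism of $\mathcal P$, and
\[
\Wr(f_1,\dots,f_L)(z)\,z^{-d/2}=\text{const}\cdot\Wr(\tilde f_1,\dots,\tilde f_L)(x)\,(1+x^2)^{-d/2}.
\]
Parts 1 and 2 of Theorem~\ref{thm:lower} thus hold for circular ensembles too.

For constant $w$, the monomials have $\gamma_{\mf t}\ne0$ exactly when $t_1+\dots+t_L=L(N-1)/2$. Adding terms of lower degree to the monomials does not change these coefficients. So the monomials minimize $S(\mathbf p)$ among complete families, as asserted in \cite{SW}.

\subsection{A Hyperpfaffian Evaluation}

In the simplest quadratic case the Gram vector has a closed form. For $\mathbf v\in\Z^L$ write $\widetilde\Delta\mathbf v=\prod_{j<k}(v_k-v_j)/(k-j)$, and put
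\[
\lambda_{\mf t}=\sum_{\substack{\varepsilon\in\{\pm1\}^L\\ \varepsilon\cdot\mf t=0}}\widetilde\Delta(\varepsilon_1t_1,\dots,\varepsilon_Lt_L).
\]

\begin{prop}\label{prop:eval}
Suppose $4$ divides $L$, and let $\kappa={L\choose2}$. Take $d\mu=\pi^{-1}(4-x^2)^{(\kappa-1)/2}dx$ on $[-2,2]$, and the basis defined by $p_n(2\cos\theta)=2\cos n\theta$. Then $\gamma_{\mf t}=(-1)^{\kappa/2}\lambda_{\mf t}$, and
\[
\PF\Big(\sum_{\mf t}\lambda_{\mf t}\mathbf e_{\mf t}\Big)
=(-1)^{\kappa M/2}\,\frac{2\cdot4^{\kappa M+\beta M(M-1)/2}}{\pi^MM!}
\prod_{n=0}^{M-1}\frac{\Gamma\big(\frac{\kappa+1+n\beta}2\big)^2\,\Gamma\big(1+\frac{(n+1)\beta}2\big)}{\Gamma\big(\kappa+1+\frac{(M+n-1)\beta}2\big)\,\Gamma\big(1+\frac\beta2\big)}.
\]
\end{prop}

\subsection{Future Directions}

We have not excluded the possibility that the Gaussian weight has complete families with $S(\mathbf p)=o(M^L)$. By Theorem~\ref{thm:main} they could not be skew-orthogonal of bounded width, and by Theorem~\ref{thm:lower} they would still have at least $cM^{L-1}$ non-zero coefficients. We expect that they do not exist. When the weight and the basis may both vary with $M$, the smallest exponent of $S(\mathbf p)$ lies between $L/2$ and $L/2+L/(L+2)$, and we do not know its value. Odd $L$ is not treated here.

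\section{Proofs}\label{sec:proofs}

\subsection{The Proof of Theorem~\ref{thm:main}, Part 1}\label{sec:p1}

Let $\mathbf p$ be skew-orthogonal of width $C$, and set $C_1=C+L^2$. By \eqref{eq:so2} and part 2 of Lemma~\ref{lem:extract},
\begin{equation}\label{eq:two}
\mu(ap_n+bp_n')=0\qquad\text{whenever }\deg a,\ \deg b<n-C_1 .
\end{equation}
Taking $b=0$ shows that
\begin{equation}\label{eq:quasi}
p_n\in\operatorname{span}\{\pi_k:\ n-C_1\le k\le n\}.
\end{equation}

The pairs $(a,b)$ of degree at most $C_1$ form a space of dimension $2C_1+2$. By \eqref{eq:two}, the corresponding functionals $h\mapsto\mu(ah+bh')$ on $\mathcal P$ vanish on every $p_n$ with $n>2C_1$. They therefore span a space of dimension at most $2C_1+1$, and some non-zero pair gives the zero functional. If $C_1<N$ then $b\ne0$, since otherwise $\mu(a\bar a)=0$. With $\sigma_M=b$ and $\tau_M=a-b'$, we obtain
\begin{equation}\label{eq:approx}
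\sigma_MF'-\tau_MF-\rho_M=O(z^{-N-1})
\end{equation}
for some polynomial $\rho_M$. Here $\sigma_M\neq0$, and $\sigma_M,\tau_M$ have degree at most $C_1$.

Now suppose such families exist for all large $M$, with width $o(M)$. Let $D$ be the larger of the values of $C_1$ at $M$ and $M+1$. Eliminating $F'$ between the two relations \eqref{eq:approx} gives
\[
(\sigma_{M+1}\tau_M-\sigma_M\tau_{M+1})F+(\sigma_{M+1}\rho_M-\sigma_M\rho_{M+1})=O(z^{D-N-1}).
\]
The coefficient of $F$ has degree at most $2D$. For large $M$ we have $3D<N$, so this coefficient vanishes by \eqref{eq:pos}. The second polynomial then vanishes too. Thus the rational functions $\tau_M/\sigma_M$ and $\rho_M/\sigma_M$ are independent of $M$ for large $M$. Dividing \eqref{eq:approx} by $\sigma_M$ and letting $M\to\infty$ proves that $\mu$ is semi-classical.

Conversely, assume \eqref{eq:pearson}. In this paragraph $c$ denotes constants depending only on $L,\sigma,\tau$. Suppose $0\le i<L$ and $\sigma^i$ divides $b$. We claim that there is a polynomial $\tilde b$, of degree at most $\deg b+c$, with $\mu(bg^{(i)})=\mu(\tilde bg)$ for all $g$. Indeed, if $i\geq1$ and $b=\sigma b_1$, then \eqref{eq:pearson2} with $h=b_1g^{(i-1)}$ gives
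\[
\mu(bg^{(i)})=-\mu\Big(\big((\tau+\sigma')b_1+\sigma b_1'\big)g^{(i-1)}\Big).
\]
The new coefficient is divisible by $\sigma^{i-1}$, so the claim follows by induction. Let $s=(L-1)\deg\sigma$, and define
\[
p_n=x^n\quad(n<s),\qquad p_n=\sigma^{L-1}\pi_{n-s}\quad(n\geq s).
\]
By Leibniz' rule, $\Wr(f_1,\dots,f_{L-1},\sigma^{L-1}g)=\sum_{i<L}b_ig^{(i)}$, where $\sigma^i$ divides $b_i$ and $\deg b_i\le\sum_j\deg f_j+s$. So for $n\geq s$ we have $\gamma(f_1,\dots,f_{L-1},p_n)=\mu(\tilde b\pi_{n-s})$ with $\deg\tilde b\le\sum_j\deg f_j+c$. This vanishes when $\sum_j\deg f_j<n-s-c$, which is \eqref{eq:so2} with $C=s+c$. \qed

\subsection{The Proof of Theorem~\ref{thm:main}, Part 3}

Assume \eqref{eq:pearson}, and let $\mathbf p$ be skew-orthogonal of width $C$, with $C_1=C+L^2\leq M/8$. Consider the box
\[
\Omega=\Big[\frac N2,\frac{5N}8\Big]^3\times\Big[\frac M8,\frac M4\Big]^{L-3}.
\]
If $\mathbf t\in\Omega$ and $\{i,j,k\}=\{1,2,3\}$, then
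\begin{equation}\label{eq:triangle}
t_j+t_k-t_i-(t_4+\dots+t_L)\ge N/8 .
\end{equation}
In particular, every signed sum of the coordinates of $\mathbf t$ has absolute value at least $N/8$.

Let $\alpha$ be the coefficient of $z^{-1}$ in $\tau/\sigma$. Put $r=2^LL^2C_1$, and let $K$ be the least integer greater than $L+2r+c_0+L|\alpha|$. Thus $K\le K_0(C+1)$, where $K_0$ depends only on $L$ and $\mu$.

\begin{lemma}\label{lem:cube}
Suppose that the cube $\{\mathbf t:|t_i-n_i|\le K\text{ for all }i\}$, with integer centre $(n_1,\dots,n_L)$, lies in $\Omega$. If $\gamma(p_{t_1},\dots,p_{t_L})=0$ at all of its integer points, then $\mu$ is quadratic.
\end{lemma}

Part 3 follows from the lemma. If $(C+1)/M$ is small enough, then $\Omega$ contains at least $c(M/(C+1))^L$ disjoint cubes of this kind. When $\mu$ is not quadratic, each of them contains a point with non-zero coefficient, and a set $\mf t$ arises from at most $L!$ points. A sympathetic family of width $C<N/8$ would be skew-orthogonal of width $C$ and would have no such point in $\Omega$, so it cannot exist.

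\begin{proof}[Proof of Lemma~\ref{lem:cube}]
{\em Step 1: from Wronskians to products.}
Let $\mathcal W_i$ be the span of the $p_n$ with $|n-n_i|\le K$. By hypothesis $\gamma$ vanishes on $\mathcal W_1\times\dots\times\mathcal W_L$. By \eqref{eq:quasi}, $\mathcal W_i$ is a subspace of codimension $C_1$ in
\[
\Pi_i=\operatorname{span}\{\pi_n:\ n_i-K-C_1\le n\le n_i+K\}.
\]
Fix a choice of $g_i\in\{\pi_{n_i},\pi_{n_i-1}\}$ for each $i$, and put $G=g_1\cdots g_L$. The three-term recurrence shows that $\varphi g_i\in\Pi_i$ when $\deg\varphi<K$. Hence
\[
U_i=\{\varphi:\ \deg\varphi\le K-L,\ \ x^m\varphi g_i\in\mathcal W_i\text{ for }0\le m<L\}
\]
has codimension at most $B=LC_1$ among the polynomials of degree at most $K-L$. By \eqref{eq:prod},
\[
\mu(\varphi_1\cdots\varphi_LG)=0\qquad\text{for all }\varphi_1\in U_1,\dots,\varphi_L\in U_L .
\]

For $i\ge3$ fix a non-zero $\varphi_i\in U_i$ of degree at most $B$. Each $\varphi_2\in U_2$ then defines a functional $\varphi\mapsto\mu(\varphi\varphi_2\cdots\varphi_LG)$ on the polynomials of degree at most $K-L$. These functionals vanish on $U_1$, so they span a space of dimension at most $B$. The elements of $U_2$ of degree at most $2B$ form a space of dimension at least $B+1$. Hence some non-zero $\varphi_2$ of degree at most $2B$ gives the zero functional. The non-zero polynomial $R_G=\varphi_2\cdots\varphi_L$ has degree at most $L^2C_1$, and $\{R_GGF\}=O(z^{L-K})$.

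Let $R$ be the product of the $R_G$ over the $2^L$ choices of $(g_1,\dots,g_L)$, so that $\deg R\le r$. The corresponding $G$ are the components of
\[
\mathbf Y=\mathbf P_{n_1}\otimes\dots\otimes\mathbf P_{n_L}.
\]
We have shown that
\begin{equation}\label{eq:small}
\Phi:=\{RF\,\mathbf Y\}=O(z^{L+r-K}).
\end{equation}

{\em Step 2: a homogeneous equation.}
Let $\mathbf A$ be the sum of the matrices $A_{n_i}$ of Lemma~\ref{lem:ode}, with $A_{n_i}$ acting on the $i$th tensor factor. Then $\sigma\mathbf Y'=\mathbf A\mathbf Y$. The operator
\[
\mathcal D\Phi=\sigma R\Phi'-\sigma R'\Phi-R(\mathbf A+\tau)\Phi
\]
takes polynomial vectors to polynomial vectors, and \eqref{eq:pearson} gives $\mathcal D(RF\mathbf Y)=R^2\rho\mathbf Y$. Since $\Phi$ differs from $RF\mathbf Y$ by a polynomial vector, $\mathcal D\Phi$ is a polynomial vector. By \eqref{eq:small} it is also $O(z^{L+2r+c_0-K})$, and this exponent is negative. So $\mathcal D\Phi=0$. In terms of $\Psi=\Phi/R$, this reads
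\begin{equation}\label{eq:hom}
\sigma\Psi'=(\mathbf A+\tau)\Psi .
\end{equation}

For $J\subset\{1,\dots,L\}$, let $\mathbf Y_J$ be obtained from $\mathbf Y$ by replacing $\mathbf P_{n_i}$ with $\mathbf Q_{n_i}$ for all $i\in J$. These vectors form a basis over $\C((1/z))$, and $\sigma\mathbf Y_J'=(\mathbf A+|J|\tau)\mathbf Y_J$. Write $\Psi=\sum_Jc_J\mathbf Y_J$. Then \eqref{eq:hom} becomes
\[
\sigma c_J'=(1-|J|)\tau c_J .
\]
If $c_J\neq0$ has leading exponent $k$, then $c_J'/c_J=k/z+O(z^{-2})$. So $k=(1-|J|)\alpha$, and $|k|\le L|\alpha|$.

On the other hand, the determinants $\det(\mathbf P_n,\mathbf Q_n)$ are non-zero constants. Cramer's rule in each tensor factor, together with \eqref{eq:small}, gives
\[
c_J=O(z^{k_J}),\qquad k_J=L+r-K+\sum_{i\in J}n_i-\sum_{i\notin J}n_i .
\]
If $J$ contains at most one of $1,2,3$, then $k_J<-L|\alpha|$ by \eqref{eq:triangle} and the choice of $K$. Therefore
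\begin{equation}\label{eq:vanish}
c_J=0\qquad\text{whenever }|J\cap\{1,2,3\}|\le1 .
\end{equation}

{\em Step 3: the quadratic relation.}
The vector $F\mathbf Y-\Psi$ has entries in $\C(z)$. So do its coordinates in the basis of tensor products of the polynomial vectors $\mathbf P_{n_i}$ and $\hat{\mathbf P}_{n_i}$. Record these coordinates by substituting $1$ for $\mathbf P_{n_i}$ and an indeterminate $s_i$ for $\hat{\mathbf P}_{n_i}$. Then $\mathbf Q_{n_i}$ becomes $F-s_i$, and we find that
\[
F-\sum_Jc_J\prod_{i\in J}(F-s_i)\ \in\ \C(z)[s_1,\dots,s_L].
\]
Set $s_4=\dots=s_L=0$. By \eqref{eq:vanish}, there are Laurent series $e,e_{12},e_{13},e_{23}$ such that
\begin{equation}\label{eq:rational}
F-e\prod_{i=1}^3(F-s_i)-\sum_{1\le i<j\le3}e_{ij}(F-s_i)(F-s_j)\ \in\ \C(z)[s_1,s_2,s_3].
\end{equation}
The coefficient of $s_1s_2s_3$ shows that $e$ is rational. The coefficient of $s_is_j$ shows that $r_{ij}=eF+e_{ij}$ is rational. The coefficient of $s_1$ is
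\[
eF^2+(e_{12}+e_{13})F=-eF^2+(r_{12}+r_{13})F,
\]
and it too is rational.

Suppose $1,F,F^2$ were independent over $\C(z)$. Then $e=0$ and $r_{12}+r_{13}=0$. The coefficients of $s_2$ and $s_3$ give $r_{12}+r_{23}=r_{13}+r_{23}=0$ in the same way. Thus every $r_{ij}$, and hence every $e_{ij}$, vanishes. Now \eqref{eq:rational} says that $F$ is rational, which is false. So $\mu$ is quadratic.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}, Part 2}

A sympathetic family is skew-orthogonal of the same width. If such families exist with width $o(M)$, then $\mu$ is semi-classical by part 1, and quadratic by part 3.

Conversely, suppose $\mu$ is quadratic. Let $X$ be the compact Riemann surface with function field $\C(z,F)$, and let $\phi\mapsto\phi^*$ be the involution of this field over $\C(z)$. The inclusion of the field in $\C((1/z))$ determines an unramified point $\infty_+$ over $z=\infty$. There is exactly one other such point $\infty_-$, and the expansion of $\phi$ there is the expansion of $\phi^*$ at $\infty_+$. All other points of $X$ will be called finite. For a polynomial $f$,
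\[
\mu(f)=-\operatorname{Res}_{\infty_+}fF\,dz .
\]

Let $\sigma_0$ be a monic polynomial in $z$ which vanishes at every finite point that is ramified, or is a pole of $F$ or of $1/(F-F^*)$. Let $\nu$ be a large integer and $s=\nu\deg\sigma_0$. For $n\ge s$ define
\[
p_n=\sigma_0^\nu\,\pi_{n-s},\qquad \phi_n=\frac{\sigma_0^\nu\,Q_{n-s}}{F-F^*}.
\]
For $n<s$ let $p_n=z^n$ and $\phi_n=p_n/2$. Since $Q_k-Q_k^*=\pi_k(F-F^*)$, we have $p_n=\phi_n+\phi_n^*$ in both cases.

The finite poles of $Q_k=\pi_kF-\hat\pi_k$ are bounded by those of $F$, uniformly in $k$. Differentiation in $z$ lowers the order of vanishing at a finite point by at most $2$, and it creates no pole at an unramified point. We can therefore fix $\nu$ so that the following holds for all $n\geq s$: the functions $\phi_n$, $\phi_n^*$ and their first $L-1$ derivatives have no finite poles, even after multiplication by $F$. At $\infty_+$ we have
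\[
\phi_n=O(z^{-n+c}),\qquad \phi_n^*=p_n-\phi_n=O(z^{n+c}),
\]
with $c$ independent of $n$. At $\infty_-$ these estimates are interchanged.

Write $\phi_n^{+}=\phi_n^*$ and $\phi_n^{-}=\phi_n$. By multilinearity, $\gamma_{\mf t}$ is a constant times the sum over $\varepsilon\in\{\pm\}^L$ of the residues at $\infty_+$ of
\[
\omega_\varepsilon=\Wr\big(\phi_{t_1}^{\varepsilon_1},\dots,\phi_{t_L}^{\varepsilon_L}\big)F\,dz .
\]
If $t_L\geq s$, then $\omega_\varepsilon$ has no finite poles, so its residues at $\infty_+$ and $\infty_-$ sum to zero. Moreover $\omega_\varepsilon/dz=O(z^{\pm\varepsilon\cdot\mf t+c'})$ at $\infty_\pm$, for a constant $c'\geq0$. If $|\varepsilon\cdot\mf t|>c'+1$, one of the two residues vanishes, and hence both do. This proves \eqref{eq:sy} with $C=\max(c'+1,Ls)$, since the condition is empty when $t_L<s$.

For $\gamma_{\mathbf y}$ we multiply $\omega_\varepsilon$ by $\prod_j(z-y_j)^\beta$. This creates no finite poles and increases $c'$ by $m\beta$. \qed

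\subsection{The Proof of Corollary~\ref{cor:classical}}

An algebraic Laurent series converges near infinity. The moments of a quadratic weight therefore grow at most exponentially, and its support is bounded. This excludes the Hermite and Laguerre weights.

For the Jacobi weights we recall the argument; see also \cite{BM}. If $a,b\in\Z+\frac12$, the weight is a polynomial multiple of $(1-x^2)^{-1/2}$, and so is quadratic. Conversely, let $F=A+B\sqrt D$, with $A,B$ real rational functions and $D$ a real square-free polynomial. By Stieltjes inversion, the density is $|B|\sqrt{-D}/\pi$ where $D<0$, and zero where $D>0$. So $D$ has simple zeros at $\pm1$, and $a,b\in\Z+\frac12$.

For $e^{-x^2/2}$ we may take $\sigma=1$. The family constructed in Section~\ref{sec:p1} then consists of the monic Hermite polynomials, and part 3 of Theorem~\ref{thm:main} applies to it. \qed

\subsection{The Proof of Theorem~\ref{thm:lower}}

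{\em Part 1.} Let $\mathcal K$ be the space of $g\in\mathcal P$ such that $\gamma(1,g,\cdot,\dots,\cdot)=0$. We show that $\mathcal K$ consists of the constants.

The Wronskian of $1,x,\dots,x^{L-3},g,h$ is a non-zero constant times $\Wr(g^{(L-2)},h^{(L-2)})$. So if $g\in\mathcal K$, then $g^{(L-2)}$ is in the kernel of the real alternating form $\mu(\Wr(\cdot,\cdot))$ on polynomials of degree less than $N-L+2$. That space has even dimension, and therefore so does the kernel. A non-zero kernel would thus contain a real $v\neq0$ of degree at most $N-L$. This is impossible, as $\mu(\Wr(v,xv))=\mu(v^2)>0$. Hence $\deg g\le L-3$. If $g$ is not constant, extend $1,g$ to a basis of the polynomials of degree less than $L$. The Wronskian of this basis is a non-zero constant, which contradicts $g\in\mathcal K$.

Now suppose the Gram vector is diagonal in some basis. Then $\mathcal P=\mathcal P_1\oplus\dots\oplus\mathcal P_M$, with each summand of dimension $L$, and $\gamma$ vanishes whenever two of its arguments lie in different summands. Write $1=f_1+\dots+f_M$ with $f_i\in\mathcal P_i$. Then $f_i\in\mathcal K$, and $\mathcal P_i\subset\mathcal K$ if $f_i=0$. So $\dim\mathcal K\geq M$, which forces $M=1$.

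{\em Part 2.} Let $k=L/2\geq2$. Call a set $f$ of $k$ basis vectors {\em idle} if it is contained in no $\mf t$ with $\gamma_{\mf t}\neq0$. Then $\gamma(h_1,\dots,h_k,f)=0$ for all $h_i\in\mathcal P$. By part 1 of Lemma~\ref{lem:extract}, $\Wr(f)$ lies in the space
\[
E=\{v:\ \deg v\le k(N-k),\ \ \mu(av)=0\text{ whenever }\deg a\le k(N-L^2)\}.
\]
By positivity, $E$ contains no non-zero polynomial of degree at most $k(N-L^2)$. So $\dim E\le kL^2$.

Fix $k-1$ basis vectors $f'$. As $p$ runs over the remaining basis vectors, the polynomials $\Wr(f',p)$ are linearly independent, because $\Wr(f',g)=0$ only if $g$ is in the span of $f'$. At most $kL^2$ of them lie in $E$. The number of idle sets is therefore at most $L^2{N\choose k-1}$. Each $\mf t$ contains ${L\choose k}$ sets of size $k$, and the bound follows.

{\em Part 3.} Let $k=L-2$, and let $f=(f_1,\dots,f_k)$ be distinct members of the family with degrees less than $\lfloor M/8\rfloor$. Their degrees have sum $T\le N/8$. Put $W=\Wr(f)\neq0$, and let $W_i$ be the Wronskian with $f_i$ omitted. For a polynomial $v$ define
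\[
g_v(x)=\sum_{i=1}^k(-1)^{k-i}f_i(x)\int_0^xW_i(y)v(y)\,dy .
\]
This is the formula for variation of constants, and it gives $\Wr(f,g_v)=W^2v$. Also $\deg g_v\le T+\deg v+1$. The classical identity
\[
\Wr\big(\Wr(f,g),\Wr(f,h)\big)=\Wr(f)\Wr(f,g,h)
\]
now shows that $\Wr(f,g_v,g_{\tilde v})=W^3\Wr(v,\tilde v)$ for all $v$ and $\tilde v$.

Given $v\neq0$ of degree less than $\lfloor N/6\rfloor$, choose
\[
\tilde v(x)=v(x)\int_0^x\bar W(y)^3\,\bar v(y)^2\,dy .
\]
Then $\deg g_{\tilde v}\le 4T+3\deg v+2<N$, and on the real line
\[
\Wr(f,g_v,g_{\tilde v})=|W^3v^2|^2 .
\]
So $\gamma(f,g_v,g_{\tilde v})>0$. Since $v\mapsto g_v$ is linear, the alternating form $\gamma(f,\cdot,\cdot)$ on $\mathcal P$ has rank at least $\lfloor N/6\rfloor$. Its matrix in the basis $\mathbf p$ thus has at least $\frac12\lfloor N/6\rfloor$ non-zero entries above the diagonal. Sum over the ${\lfloor M/8\rfloor\choose L-2}$ choices of $f$. Each $\mf t$ is counted at most ${L\choose2}$ times, which gives the bound. \qed

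\subsection{The Proof of Proposition~\ref{prop:basis}}

Let $m=\lceil N^{2/(L+2)}\rceil$, and take $M$ so large that $m\geq L^2$. Choose a polynomial $\psi$ of degree $N$ whose distinct zeros $\zeta_i$ lie in the open lower half plane and have multiplicities $m_i\in[m,2m]$. We use the density $|\psi(x)|^{-L}$ and the basis
\[
\frac{\psi(x)}{(x-\zeta_i)^j},\qquad1\le j\le m_i .
\]
If $\psi r_1,\dots,\psi r_L$ are basis vectors, their Gram coefficient is a constant times
\[
\int_\R(\psi/\bar\psi)^{L/2}\,\Wr(r_1,\dots,r_L)\,dx .
\]
The integrand is $O(|x|^{-2})$, and we close the contour in the lower half plane. A pole at $\zeta_i$ requires the orders of the poles of $r_1,\dots,r_L$ there to have sum greater than $m_iL/2-{L\choose2}$.

This can happen in two ways. Either exactly $L/2$ of the $r_\ell$ have a pole at $\zeta_i$, each of order greater than $m_i-{L\choose2}$, or more than $L/2$ of them have a pole there. There are at most $N/m$ distinct zeros, so
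\[
S(\mathbf p)=O\Big(\frac Nm\,N^{L/2}+\frac Nm\,m^{L/2+1}N^{L/2-1}\Big)=O\big(N^{L/2+L/(L+2)}\big).
\]
\qed

\subsection{The Proof of Proposition~\ref{prop:eval}}

Under $x=2\cos\theta$ we have $d\mu=\pi^{-1}(2\sin\theta)^\kappa d\theta$ on $[0,\pi]$. The Wronskian in $x$ is the Wronskian in $\theta$ divided by $(-2\sin\theta)^\kappa$. Since $\kappa$ is even, these powers cancel, and the Wronskian in $\theta$ is an even function. Hence $\gamma_{\mf t}$ is the mean over $[-\pi,\pi]$ of
\[
i^\kappa\sum_{\varepsilon\in\{\pm1\}^L}\widetilde\Delta(\varepsilon_1t_1,\dots,\varepsilon_Lt_L)\,e^{i(\varepsilon\cdot\mf t)\theta},
\]
which is $(-1)^{\kappa/2}\lambda_{\mf t}$. The $p_n$ are monic except for $p_0=2$, so the Gram vector has hyperpfaffian $2Z$. The substitution $x=4y-2$ gives
\[
Z=\frac{4^{\kappa M+\beta M(M-1)/2}}{\pi^MM!}\int_{[0,1]^M}\prod_{j}\big(y_j(1-y_j)\big)^{(\kappa-1)/2}\prod_{j<k}|y_k-y_j|^\beta\,d\mathbf y .
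\]
By Selberg's formula \cite{FW}, the integral equals the product of gamma functions in the statement. \qed

\end{document}
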